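# How Much Can Stores Learn from One Another? A Fourth-Root Law for the One-Warehouse Multistore System with Censored Discrete Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warehouse distributes a fixed stock to $N$ stores over $T$ periods and observes only sales. Known regret bounds, of order $N\sqrt T$ up to logarithms, charge every store separately for learning its demand. We ask how much of this cost a large chain can avoid. Demand takes values in a fixed finite set of positive integers, and the stores' demand laws are drawn independently from an arbitrary unknown population. The *avoidable regret* of a policy is its regret minus the least regret attainable for that population. We prove that, as $N\to\infty$, the minimax avoidable regret per store lies between the orders $T^{1/4}$ and $(T\ln T)^{1/4}$. If lost sales are observed, it is $O(\ln^2T)$. Reaching the fourth-root limit requires $\ln N$ of order roughly $\sqrt T$. For $N$ above a fixed power of $T$, our policy has regret within a factor $O(\ln T)$ of $N$ plus the population's least regret, maximized over proportionally shortened seasons. The maximization can be dropped when stock is ample, but not when it is scarce.

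**Keywords:** inventory control • demand learning • one-warehouse multistore system • censoring • empirical Bayes

## 1. Introduction

A fashion retailer buys a new article once, keeps it in a central warehouse, and feeds it to hundreds of stores during a short season. One store produces few observations, and stockouts censor them. The chain as a whole produces many. Stores differ, however, and nobody knows in advance which of them are alike. It is therefore unclear how much the other stores' data are worth.

Bekci et al. (2023) introduced this one-warehouse multistore (OWMS) learning problem and proved regret $\tilde O(N\sqrt T)$ for both continuous and discrete demand. In their algorithms, the stores share a price for warehouse stock, but each learns its demand from its own sales. The bound per store does not improve with $N$, and the relative regret in their experiments is nearly flat in $N$.

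Worst-case regret cannot show whether this is wasteful. With discrete demand, suppose each store independently has one of two laws at distance of order $T^{-1/2}$, with different optimal stock levels. A standard two-point argument gives every policy regret of order $N\sqrt T$. A more informative question is how close one policy can come to the least regret attainable *for the chain it faces*. That benchmark is the Bayes-optimal policy whose prior is the true population of demand laws. We call the excess over it *avoidable regret*.

Our results assume demand on a fixed finite set of positive integers, whole-unit shipments, and bounded costs. They place no restriction on the population.

1. **A fourth-root law.** For $N$ above a fixed power of $T$, we give a policy whose avoidable regret per store is
$$O\big((T\ln T)^{1/4}+\sqrt{T\ln T/\ln N}\big)$$
at every warehouse stock level. Every policy has worst-case avoidable regret per store $\Omega(T^{1/4}+\sqrt{T/\ln N})$. An arbitrarily large chain therefore halves the exponent of $T$ and can do no better.

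2. **A polynomial price of censoring.** If demand is observed, avoidable regret per store is $O(\ln^2T)$ in the limit $N\to\infty$. Worst-case regret hides this distinction: Bekci et al. (2023) obtain the same rate with and without censoring.

3. **The role of the warehouse.** With polynomially many stores and ample stock, our regret is within a factor $O(\ln T)$ of $N$ plus the least attainable regret, for every population. With scarce stock, this remains true if the least regret is maximized over shorter seasons. Without that maximization it fails badly. There are two populations that each admit regret $O(N)$, yet every policy has regret $\Omega(N\sqrt T/\ln^4N)$ on one of them.

4. **Fixed demand laws.** The upper bound in item 1 also holds for any fixed list of demand laws assigned to the stores in random order, against policies that know the list.

These results describe limits on information. The chain sizes in the upper bounds are very large, and the lower bounds show that slow convergence in $N$ is intrinsic.

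Section 2 reviews related work, and Section 3 sets up the model. Section 4 presents the algorithm and proves the fourth-root law. Section 5 proves the other results, and Section 6 concludes.

## 2. Literature Review

### 2.1. Inventory Learning and the OWMS System

Bayesian inventory control takes the prior as given (Scarf 1959, Chen 2010). Nonparametric methods dispense with it and bound regret against a clairvoyant (Huh and Rusmevichientong 2009, Han et al. 2026). Besbes and Muharremoglu (2013) show that censoring can raise bounded regret to logarithmic regret for discrete demand. Lugosi et al. (2017) show that it changes the worst-case newsvendor rate by at most logarithmic factors.

Lagrangian policies for the OWMS system are asymptotically optimal in $N$ when the demand model is known (Marklund and Rosling 2012, Nambiar et al. 2021, Miao et al. 2022). We use their relaxation and their many-store regime. Miao et al. (2023) extend the $\tilde O(N\sqrt T)$ learning guarantee to several warehouses. To our knowledge, no earlier OWMS result compares a prior-free policy with the optimal policy for the true population.

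### 2.2. Learning Across Many Problems

Our benchmark comes from empirical Bayes and compound decision theory (Hannan and Robbins 1955, Robbins 1956, Polyanskiy and Wu 2021). Related work pools data across static optimization problems (Gupta and Kallus 2022), successive pricing experiments (Bastani et al. 2022), store-level choice models (Bekci et al. 2026), and adaptive experiments (Adusumilli et al. 2026). Here all stores operate at once and compete for one stock.

Several of our tools have precedents:

- Test stores are a retail practice (Fisher and Rajaram 2000). Planning with a moment-matched model appears in Kwon et al. (2022).
- Tian et al. (2017) and Vinayak et al. (2019) show that a population of coin biases can be learned faster than any one bias. Their lower bounds match moments, as ours do.
- Bogdanov et al. (2019) show that symmetric binary distributions that agree on $m$ coordinates nearly agree on almost $m^2$ coordinates. Orlitsky et al. (2016) extrapolate by a logarithmic factor from noisy data.

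Lemma 3 combines the last two effects for a finite alphabet, using the Bernstein–Durrmeyer operator (Derriennic 1985). Our contribution is to determine the resulting cost of control.

## 3. Model Description and Formulations

### 3.1. Model Primitives and Decisions

There are $N\ge2$ stores and $T\ge2$ periods. The warehouse starts with $W$ units, and the stores start empty.

In period $t$, a policy raises store $i$ from its inventory $I_{i,t}$ to an integer level $y_{i,t}\ge I_{i,t}$, paying $c_i$ per unit. Total shipments may not exceed $W$. Demand $D_{i,t}$ then arrives. Each lost sale costs $b_i$, and each leftover unit costs $h_i$ and is carried forward. The policy observes only the sales $\min(y_{i,t},D_{i,t})$. As in Bekci et al. (2023), the warehouse disposal cost is absorbed into $c_i$.

### 3.2. Technical Assumptions

**Assumption 1.** *Demand lies in $J=\{\underline D,\dots,\overline D\}$, where $1\le\underline D<\overline D$. The laws $\theta_1,\dots,\theta_N$ on $J$ are drawn independently from an unknown distribution $G$, the population. Given these laws, all demands are independent and $D_{i,t}\sim\theta_i$.*

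**Assumption 2.** *The costs are known and satisfy $1/B\le h_i\le B$ and $0\le c_i\le b_i\le B$.*

Let $K=|J|$. The letter $C$ denotes constants that depend only on $\overline D$ and $B$. We write TV for total variation distance and KL for Kullback–Leibler divergence.

### 3.3. Regret and Avoidable Regret

Let $V^\pi$ be the expected cost of policy $\pi$. Let $V^*$ be the optimal expected cost of a clairvoyant who knows every $\theta_i$. Both expectations include the draw of the laws.

**Definition 1.** The regret, least regret, and avoidable regret are
$$\mathcal R(\pi)=V^\pi-V^*,\qquad \mathcal R^*=\inf_{\pi'}\mathcal R(\pi'),\qquad \mathcal A(\pi)=\mathcal R(\pi)-\mathcal R^*.$$

The infimum is taken separately for each $G$. The competitor may thus use the true population to plan all of its exploration and allocation.

### 3.4. Lagrangian Relaxation

For a price $\lambda\ge0$, define
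$$C_i(y,\theta;\lambda)=\mathbb E_\theta\big[h_i(y-D)^++b_i(D-y)^++(c_i+\lambda)\min(y,D)\big].$$
With $q_y=\mathbb P_\theta(D\ge y)$, the cost of stocking unit $y$ is
$$C_i(y,\theta;\lambda)-C_i(y-1,\theta;\lambda)=h_i-(h_i+b_i-c_i-\lambda)q_y. \tag{1}$$
Hence $C_i$ is convex or increasing in $y$, and in both cases quasiconvex.

The *$\lambda$-cost* of a policy is $\sum_{i,t}\mathbb E\,C_i(y_{i,t},\theta_i;\lambda)$. Its true cost is its $0$-cost plus $\sum_ic_i\mathbb EI_{i,T+1}$. Since sales cannot exceed $W$,
$$V^\pi\ge(\lambda\text{-cost of }\pi)-\lambda W. \tag{2}$$

A *rule* is a randomized policy for one store with unlimited supply. It starts empty, uses only that store's sales, and chooses levels at most $\overline D$. A *plan* consists of one rule per store, randomized independently.

Let $L_\ell(\lambda)$ be the least $\lambda$-cost of an $\ell$-period plan, and put $\omega=W/T$. Linear programming duality gives
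$$U_\ell:=\min\{0\text{-cost of a plan with expected sales}\le\ell\omega\}=\max_{0\le\lambda\le B}\{L_\ell(\lambda)-\lambda\ell\omega\}. \tag{3}$$
Prices above $B$ are unnecessary because stocking nothing is optimal at $\lambda=B$. Finally, define
$$\phi(\lambda)=\sum_i\mathbb E\min_yC_i(y,\theta_i;\lambda),\qquad \phi^*=\max_{0\le\lambda\le B}\{\phi(\lambda)-\lambda\omega\},\qquad \rho_\ell=U_\ell-\ell\phi^*.$$

## 4. Proposed Algorithm for Censored Demand

### 4.1. The Algorithm and Its Performance

The test-store extrapolation (TSE) algorithm keeps a vanishing fraction of the stores fully stocked. After $m$ periods, their data estimate the moments of $G$ up to order $m$. These moments do not identify $G$. They do, however, nearly determine the joint law of about $m^2/\ln T$ demands at one store, which suffices to plan that far ahead.

A very large chain can therefore plan the rest of the season after about $\sqrt{T\ln T}$ periods. Square-root regret over that initial stretch gives the fourth root.

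Let $P_G^n$ be the law of the vector that counts how often each value in $J$ occurs among $n$ demands at a random store. Set $\kappa=256K^2$ and
$$H(m)=\Big\lfloor\frac{m\min(m,\ln N)}{\kappa\ln T}\Big\rfloor,\qquad \ell(m)=\max\{m,H(m)\}.$$
Let $m_*$ be the least $m\ge1$ with $m+\ell(m)\ge T$. Then $m_*<T$ and
$$m_*\le1+\sqrt{\kappa T\ln T}+\kappa T\ln T/\ln N. \tag{4}$$

**Algorithm 1 (TSE).** Choose $M=\lceil\sqrt N\rceil$ test stores at random and raise them to $\overline D$ in every period. Ship nothing else in period 1. Starting from $m=1$, repeat the following steps while $m<T$.

1. **Fit.** Choose a population $\hat G$ that minimizes the Euclidean distance from $P^m_{\hat G}$ to the empirical distribution of the test stores' count vectors.
2. **Plan.** Set $\ell=\min\{\ell(m),m_*-m\}$ if $m<m_*$, and $\ell=T-m$ otherwise. Find a plan that solves (3) for $\hat G$.
3. **Run.** For an *epoch* of $\ell$ periods, run each remaining store's rule as if the store had started empty. When the rule requests level $a$, use level $\max(a,I_{i,t})$ and report $\min(a,D_{i,t})$ to the rule. Then increase $m$ by $\ell$.

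If the warehouse cannot cover a period's requests, ship what remains, exceeding no store's request, and ship nothing afterward.

**Theorem 1.** *(a) Under Assumptions 1 and 2, if $N\ge T^{4K+12}$, then for every $G$ and $W$,*
$$\mathcal A(\pi^{\rm TSE})\le CN\Big((T\ln T)^{1/4}+\sqrt{\frac{T\ln T}{\ln N}}\Big).$$

*(b) Let $J=\{6,\dots,12\}$, $h_i=1$, $b_i=3$, $c_i=0$, and $W=12NT$. There is an absolute constant $c_*>0$ such that, for all $N,T\ge2$, there are two populations for which every policy satisfies, on at least one of them,*
$$\mathcal A(\pi)\ge c_*N\Big(T^{1/4}+\sqrt{\frac T{\ln N}}\Big).$$

Letting $N\to\infty$ gives the fourth-root law. In part (b), every demand value has probability at least $1/16$, so the instances also meet the discrete-demand assumptions of Bekci et al. (2023).

### 4.2. Proof of Theorem 1(a)

#### 4.2.1. The Relaxation

**Lemma 1.** *(i) Every policy has $V^\pi\ge U_T$, and $V^*\ge T\phi^*$. (ii) $0\le\rho_\ell\le CN\sqrt\ell$. (iii) $\rho_{T-m}\le\rho_T+CN\sqrt m$ for $1\le m<T$.*

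*Proof.* (i) Seen from store $i$, the other stores' demands are independent randomization. Capping levels at $\overline D$ preserves sales and does not raise cost. Thus every policy has $\lambda$-cost at least $L_T(\lambda)$, and (2) applies. Inequality (2) also applies to the clairvoyant.

(ii) Put $R_\ell(\lambda)=L_\ell(\lambda)-\ell\phi(\lambda)$. Each period contributes a nonnegative amount to this difference, so $R_\ell(\lambda)$ is nonnegative and nondecreasing in $\ell$.

Fix $\lambda\le B$. Treat the targets $a\in\{0,\dots,\overline D\}$ as bandit arms with observable losses
$$h_ia-(h_i+b_i-c_i-\lambda)\min(a,D). \tag{5}$$
Their means differ from $C_i(a,\theta;\lambda)$ by a term independent of $a$. The MOSS policy has regret at most $49\sqrt{k\ell}$ for $k$ arms with i.i.d. losses in $[0,1]$ (Audibert and Bubeck 2009). Apply it to the rescaled losses, using levels $y_t=\max(a_t,I_t)$.

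Demand is at least one, so $a_t\le y_t\le\max_{0\le j<\overline D}a_{t-j}$, where nonpositive time indices are omitted. By quasiconvexity, the regret of $y_t$ is at most the sum of the regrets of these targets. Hence $R_\ell(\lambda)\le CN\sqrt\ell$.

With $\delta(\lambda)=\phi^*-\phi(\lambda)+\lambda\omega$, we have
$$\rho_\ell=\max_{0\le\lambda\le B}\{R_\ell(\lambda)-\ell\delta(\lambda)\}.$$
The function $\delta$ is nonnegative and has a zero, which proves (ii).

(iii) Let $\ell=T-m$. If $\ell<m$, use (ii). Otherwise, let $\lambda$ attain $\rho_\ell$. Since $\rho_\ell\ge0$, we have $\delta(\lambda)\le CN/\sqrt\ell$. Therefore
$$\rho_T\ge R_\ell(\lambda)-T\delta(\lambda)=\rho_\ell-m\delta(\lambda)\ge\rho_\ell-CN\sqrt m.\qquad\square$$

**Lemma 2.** *Suppose a policy ships $X$ units when supply is unlimited. Stopping its shipments at $W$, as in Algorithm 1, raises its expected cost by at most $B\,\mathbb E(X-W)^+$.*

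*Proof.* Give the two systems the same demands and randomization. In the stopped system, no shipment is larger, so no inventory is larger. Shipping and holding costs do not rise. Sales equal shipments minus final inventory, so they fall by at most $(X-W)^+$. $\square$

For a plan, total sales have standard deviation at most $\overline DT\sqrt N$, and shipments exceed sales by at most $N\overline D$. If $N\ge T^2$, a plan with expected sales at most $W+CN$ can therefore be run at its $0$-cost plus $O(N)$.

The same holds for constant levels that depend on $\theta_i$. At the price attaining $\phi^*$, mix the smallest and largest minimizers of $C_i$ so that complementary slackness holds. This gives $V^*\le T\phi^*+CN$. Together with Lemma 1(i),
$$|\mathcal R^*-\rho_T|\le CN\qquad\text{when }N\ge T^2. \tag{6}$$

#### 4.2.2. Extrapolation

Let $S_n=\binom{n+K-1}{K-1}\le(n+1)^{K-1}$ be the number of count vectors.

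**Lemma 3.** *For populations $G,G'$, integers $m,\ell\ge1$, and $0<r\le m/2$,*
$$\|P_G^\ell-P_{G'}^\ell\|_1^2\le S_me^{2Kr^2/m}\|P_G^m-P_{G'}^m\|_2^2+3S_{2\ell}\,e^{-r^2/(8\ell)}.$$

*Proof.* Let $p_x(\theta)$ be the multinomial probability of count vector $x$ in $n$ draws. Consider the symmetric kernel $S_n\sum_xp_x(\theta)p_x(\theta')$ under the uniform probability measure on the simplex. Its operator averages a function over the following experiment: draw $x$ given $\theta$, then draw $\theta'\sim\mathrm{Dirichlet}(x+\mathbf 1)$.

By the Dirichlet and multinomial moment formulas, the operator maps a monomial of degree $k$ in the first $K-1$ coordinates to $\mu_{n,k}$ times itself plus terms of lower degree, where
$$\mu_{n,k}=\prod_{j=0}^{k-1}\frac{n-j}{n+K+j}.$$
The operator is self-adjoint, so the orthonormal polynomials of degree $k$ are eigenfunctions with eigenvalue $\mu_{n,k}$. Expand the polynomial kernel in this basis and integrate both arguments against $G-G'$. We obtain
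$$S_n\|P_G^n-P_{G'}^n\|_2^2=\sum_{k\le n}\mu_{n,k}a_k,$$
where the numbers $a_k\ge0$ do not depend on $n$.

For $k\le r$,
$$\frac{\mu_{\ell,k}}{\mu_{m,k}}\le\prod_{j<k}\Big(1+\frac{K+2j}{m-j}\Big)\le e^{2k(K+k-1)/m}\le e^{2Kr^2/m}.$$
For $r<k\le\ell$,
$$\frac{\mu_{\ell,k}}{\mu_{2\ell,k}}\le\prod_{j<k}\frac{2\ell-2j}{2\ell-j}\le e^{-k(k-1)/(4\ell)}\le e^{1/8}e^{-r^2/(8\ell)}.$$
Split the sum for $n=\ell$ at $r$. The claim follows from $\|\cdot\|_1^2\le S_\ell\|\cdot\|_2^2$ and $\|P_G^{2\ell}-P_{G'}^{2\ell}\|_2^2\le2$. $\square$

**Lemma 4.** *Let $N\ge T^{4K+12}$, and fit $\hat G$ to $m<T$ uncensored periods at the test stores. If $\ell\le\min\{T,\ell(m)\}$, then $\eta=\|P_G^\ell-P_{\hat G}^\ell\|_1$ satisfies $\mathbb E\eta\le2T^{-2}$.*

*Proof.* The fit is a projection onto a compact convex set containing $P_G^m$. Hence $\mathbb E\|P_G^m-P_{\hat G}^m\|_2^2\le1/M$. If $\ell\le m$, data processing gives $\mathbb E\eta^2\le S_m/M\le T^{-4}$. Otherwise, apply Lemma 3 with $r^2=m\min(m,\ln N)/(8K)$. Since $r^2/(8\ell)\ge4K\ln T$,
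$$\mathbb E\eta^2\le T^{K-1}N^{-1/4}+3T^{3K-3}T^{-4K}\le4T^{-4}.\qquad\square$$

Given its counts, a demand sequence is uniformly ordered under either population. The expected sales and $\lambda$-cost of any plan, for $\lambda\le B$, therefore differ by at most $CN\ell\eta$ between $G$ and $\hat G$. By (3), so do the values $U_\ell$.

#### 4.2.3. Completing the Proof

Run TSE with unlimited supply, and condition on the test stores and all their demands. The plans are now fixed, and the other stores remain independent draws from $G$.

Consider an epoch of length $\ell$. Inventory inherited from the previous epoch is gone within $\overline D$ periods, after which actual and requested levels agree. The stores outside the test group thus have $0$-cost at most $U_\ell+CN(1+\ell\eta)$. Their total sales have mean at most $\ell\omega+CN(1+\ell\eta)$ and standard deviation at most $C\ell\sqrt N$.

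The test stores contribute at most $CMT\le CN$ to cost and shipments. The first period and the final inventories contribute at most $CN$. If the epoch lengths are $\ell_j$, then Lemmas 2 and 4 and $\phi^*\ge0$ give
$$V^{\rm TSE}\le T\phi^*+\sum_j(\rho_{\ell_j}+CN). \tag{7}$$

Elapsed time at least doubles in every epoch that ends before $m_*$. By Lemma 1(ii), all epochs but the last contribute at most $CN\sqrt{m_*}$ to the sum. By Lemma 1(iii), the last contributes at most $\rho_T+CN\sqrt{m_*}$. Hence
$$V^{\rm TSE}\le U_T+CN\sqrt{m_*}. \tag{8}$$
Lemma 1(i) and (4) finish the proof. $\square$

### 4.3. Proof of Theorem 1(b)

We construct two populations in which overstocking gradually reveals a hidden sign at each store. Knowing the sign early has a modest benefit. In the first population, the sign is also valuable later, so it should be learned at once. In the second, learning it is not worth the cost. The two populations cannot be told apart until the early benefit has expired.

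#### 4.3.1. Demand Laws

Let $\theta(u,v,g,z)$ assign to $6,\dots,12$ the probabilities
$$\tfrac18\big(1+u,\ 1-u,\ 1+v,\ 1-v,\ 2(1-g),\ (1+g)(1+z),\ (1+g)(1-z)\big),$$
where $|u|,|v|\le1/2$ and $|g|,|z|\le1/4$. We use three facts.

*Costs.* By (1), the optimal level is 11 if $g>0$ and 10 if $g<0$. Call it a *mistake* to choose 10 when $g>0$, or at least 11 when $g<0$. The one-period regret of $y\in\{10,11,12\}$ is
$$|g|\mathbf 1\{\text{mistake}\}+\big(\tfrac12+O(|g|+|z|)\big)\mathbf 1\{y=12\}. \tag{9}$$

*Information.* For two laws with the same $u$, the KL divergence between one period's sales is at most an absolute constant times
$$(v-v')^2+(g-g')^2+(z-z')^2\mathbf 1\{y=12\}. \tag{10}$$
This follows by bounding KL by the chi-square divergence.

*Free estimates.* After $t$ periods at levels of at least 10, let $\hat u$ be four times the average of $\mathbf 1\{D=6\}-\mathbf 1\{D=7\}$. Define $\hat v$ likewise from the values 8 and 9. By Hoeffding's inequality, each estimate errs by $x$ or more in a given direction with probability at most
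$$e^{-tx^2/32}. \tag{11}$$

We also need a standard moment-matching bound.

**Lemma 5.** *Let $\theta^x=(1+x\xi)\theta^0$ be laws on $J$, with $|\xi|\le1$ and $\mathbb E_{\theta^0}\xi=0$. Suppose $|X|\le a$, $\psi\in\{-1,1\}$, and $\mathbb E[\psi X^j]=0$ for $0\le j<k$. If $m\le k/(64a^2)$, then*
$$\big\|\mathbb E[\psi\,(\theta^X)^{\otimes m}]\big\|_1\le2\cdot4^{-k}.$$
*The norm is zero if $m<k$.*

*Proof.* Expand $\prod_{t\le m}(1+X\xi(D_t))$. Products over distinct sets of periods are orthogonal under $(\theta^0)^{\otimes m}$. By the Cauchy–Schwarz inequality, the squared norm is at most
$$\sum_{j=k}^m\binom mja^{2j}\le\sum_{j\ge k}(ema^2/k)^j\le2\cdot16^{-k}.\qquad\square$$

#### 4.3.2. The Two Populations

We choose three absolute constants in order: a small $\beta$, a large $\Lambda$, and a large $A$. We then assume $T\ge T_0(A)$. Asymptotic notation in this proof refers to $A\to\infty$ with $\beta,\Lambda$ fixed, uniformly in $N$ and $T\ge T_0(A)$. Set
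$$k=\min\Big\{\lceil\log_4(8N)\rceil,\Big\lfloor\frac{\sqrt T}{2A}\Big\rfloor\Big\},\qquad m=\Big\lfloor\frac T{64A^2k}\Big\rfloor,\qquad \gamma=\sqrt{\beta/m},$$
$$\alpha=\beta/\Lambda^3,\qquad s=\alpha/\gamma,\qquad n=s/\beta,\qquad \varepsilon=\Lambda^4n/T.$$
Take $T_0(A)$ large enough that $\gamma\le A^{-3}$. For large $A$,
$$\gamma^2T\ge64\beta A^2,\qquad \varepsilon\le\gamma,\qquad \varepsilon\sqrt T=O(1/A),\qquad \varepsilon T=O(s),\qquad n\to\infty.$$

For each store, draw $Y\sim\mathrm{Bin}(k,1/2)$ and independent uniform signs $Z$ and $\tilde\psi$. Put
$$u=(2Y-k)A/\sqrt T,\qquad \psi=(-1)^Y,\qquad z=Z/\sqrt n.$$
Independently, the store is *rare* with probability $\alpha$ and *common* otherwise. Its remaining parameters are as follows.

| Store | $v$ | $g$ in $G_1$ | $g$ in $G_2$ |
|---|---|---|---|
| Rare | $\gamma Z$ | $\gamma Z$ | $\gamma Z$ |
| Common | $0$ | $\varepsilon Z\psi$ | $\varepsilon Z\tilde\psi$ |

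The $k$th finite difference annihilates polynomials of degree below $k$, so $\mathbb E[\psi u^j]=0$ for $j<k$. Given $Z$, the laws of $m$ demands at a common store under $G_1$ and $G_2$ differ by
$$\tfrac12\sum_{p=\pm1}p\,\mathbb E\big[\psi\,\theta(u,0,\varepsilon Zp,z)^{\otimes m}\big].$$
By Lemma 5, their TV distance is at most $4^{-k}$. If the second term in the definition of $k$ is the minimum, then $m<k$ and the distance is zero. In either case,
$$\text{the first $m$ demands of all stores have TV distance at most }1/8\text{ between }G_1\text{ and }G_2. \tag{12}$$

Fix a policy $\pi$ and a store $i$. Regard the other stores' demands as external randomness, and project the levels of store $i$ onto $\{10,11,12\}$. This does not raise cost, and the original sales can still be recovered.

Let $r_i^w$ be the total expected regret (9) of the resulting rule under $G_w$. Let $r^w$ be the least such regret among rules using these three levels. Leftovers never exceed 6 and $W=12NT$, so any such rule can be used at all stores simultaneously. Thus, under $G_w$,
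$$\mathcal A(\pi)\ge\sum_i(r_i^w-r^w),$$
and every summand is nonnegative. We will show that
$$r_i^2-r^2<s\quad\Longrightarrow\quad r_i^1-r^1\ge\beta s/8. \tag{13}$$
To *follow* a number means to choose level 11 if it is positive and level 10 otherwise.

#### 4.3.3. A Rule That Does Well in $G_2$ Misses the Early Benefit

In $G_2$, consider always following $\hat v$. At a common store its regret is $\varepsilon T/2$. At a rare store, (11) bounds its regret by $\gamma\sum_{t\ge0}e^{-t\gamma^2/32}\le64/\gamma$. Therefore
$$r^2\le(1-\alpha)\varepsilon T/2+64s.$$

Let $\tau$ count the periods in which the rule induced by $\pi$ uses level 12. At a common store in $G_2$, the two signs of $g$ are equally likely given $(u,Z)$. By (10), the corresponding histories have TV distance $o(1)$. The rule's regret at a common store is thus at least
$$\varepsilon T/2-o(s)+\tfrac13\mathbb E_2[\tau\mid\text{common}].$$
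The premise of (13) implies $\mathbb E_2[\tau\mid\text{common}]\le400s$.

Still in $G_2$, compare the first $m$ periods at a common store with those at a rare store of either fixed sign $Z$, coupling $u$. By (10), the chain rule, and convexity, the KL divergence of the former law relative to the latter is at most an absolute constant times
$$m\gamma^2+400s/n=401\beta.$$
Choose $\beta$ so that Pinsker's inequality gives TV distance at most $1/8$.

The first $m$ levels at rare stores with $Z=1$ and $Z=-1$ are then within TV distance $1/4$ under $G_2$. By (12), they are within $1/2$ under $G_1$. In each of those periods, a rare store makes a mistake with probability at least $1/4$. Hence
$$\text{rare stores contribute at least }\alpha\gamma m/4=\beta s/4\text{ to }r_i^1. \tag{14}$$

#### 4.3.4. Moving the Exploration to the Start

Now work in $G_1$. At a common store, let $\bar\tau$ be the mean of $\tau$, and let $\bar e$ be the mistake probability averaged over the season. Define
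$$\Gamma=\min\{\bar\tau/2+\varepsilon T\bar e,\ \Lambda^2n\},\qquad \bar n=\lceil\sqrt A\,n\rceil.$$
By (9), the rule induced by $\pi$ has regret at least $\Gamma-o(s)$ at a common store.

**Lemma 6.** *There are numbers $\tau_0,e_0\ge0$ with $\tau_0/2+\varepsilon Te_0\le\Gamma$, and a test for $Z$ that uses at most $\bar n$ periods, all at level 12, with the following property. Conditional on either store class, its expected duration is at most $\tau_0+o(s)$ and its error probability is at most $e_0+o(1)$.*

*Proof.* If $\Gamma=\Lambda^2n$, use $\tau_0=\lceil\Lambda^2n\rceil$ periods and compare the counts of demands 11 and 12. Hoeffding's inequality bounds the error by $e_0=e^{-\Lambda^2/50}$. The required inequality holds for large $\Lambda$.

Otherwise, take $(\tau_0,e_0)=(\bar\tau,\bar e)$. Draw an independent copy $(u',\psi')$ of $(u,\psi)$. Simulate the rule induced by $\pi$ for $T$ fictitious periods, generating its external randomness from $G_1$.

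- When the rule chooses 10 or 11, generate its sales from $\theta(u',0,0,0)$.
- When it chooses 12, spend one real period at level 12. Pass on the real demand if it is at least 10. Otherwise, pass on a draw from $\theta(u',0,0,0)$ conditioned to be at most 9.

Abort with an arbitrary answer if more than $\bar n$ real periods are requested. If the simulation finishes, select a fictitious period uniformly at random. Report $\psi'$ if its level was at least 11, and $-\psi'$ otherwise.

Compare this with an ideal simulation that draws every demand from $\theta(u',0,\varepsilon Z\psi',z)$. The ideal store is a common store of $G_1$, and the report is wrong exactly when the selected period is a mistake. The ideal test therefore has mean duration at most $\bar\tau$ and error probability at most $\bar e+\bar\tau/\bar n=\bar e+o(1)$.

In the actual simulation, demands passed on at level 12 have law $\theta(u',0,g,z)$, with $|g|\le\gamma$. By (10), the two stopped simulations have KL divergence $O(\varepsilon^2T+\gamma^2\bar n)=O(A^{-2})$. Their error probabilities differ by $O(1/A)$, and their mean durations differ by $O(\bar n/A)=o(s)$. $\square$

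In particular, $\tau_0\le2\Lambda^2n$ and $e_0\le\Lambda^{-2}$. Put $t_1=\lceil\Lambda/\gamma^2\rceil$ and $t_2=\lceil T/A\rceil$. For large $A$, we have $\bar n\le t_1\le t_2$. Consider the following rule.

1. Run the test, and follow its answer $\hat Z$ through period $t_1$.
2. Follow the current $\hat v$ through period $t_2$.
3. At time $t_2$, round $\hat u$ to the nearest possible value of $u$ and read off its parity $\hat\psi$. If $|\hat v|>\gamma/2$, follow this value of $\hat v$ for the rest of the season. Otherwise, follow $\hat Z\hat\psi$.

At a common store, (11) shows that $\hat\psi=\psi$ and $|\hat v|\le\gamma/2$ with probability $1-o(1)$. Its regret is at most
$$(\tfrac12+o(1))(\tau_0+o(s))+\varepsilon t_2+\varepsilon T(e_0+o(1))\le\Gamma+o(s).$$

At a rare store, its regret is at most
$$\Lambda^2n+o(s)+\gamma t_1(e_0+o(1))+\frac{64}{\gamma}e^{-\Lambda/32}+2\gamma Te^{-t_2\gamma^2/128}.$$
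This is at most $\gamma^{-1}\big(2/\Lambda+64e^{-\Lambda/32}+o(1)\big)$.

Choose $\Lambda$ so that $2/\Lambda+64e^{-\Lambda/32}\le\beta/16$. Rare stores then contribute at most $\beta s/16+o(s)$ to the new rule's regret. Comparing with (14) proves (13) for large $A$.

Summing over stores, the avoidable regrets under $G_1$ and $G_2$ total at least $N\beta s/8$. With the constants fixed, $s$ is of order $\sqrt m$, and $m$ is at least a constant times $T/\min(\ln N,\sqrt T)$. This proves the bound for $T\ge T_0(A)$.

For smaller $T$, use the populations concentrated on $\theta(0,0,1/4,0)$ and $\theta(0,0,-1/4,0)$. Each has zero least regret, and the first-period regrets sum to at least $N/4$. Decreasing $c_*$ completes the proof. $\square$

## 5. Extensions

### 5.1. Uncensored Demand

In this subsection, all policies, including the competitor in Definition 1, observe demand.

**Theorem 2.** *Under Assumptions 1 and 2, if demand is observed and $N\ge T^{2\kappa}$, there is a policy such that, for every $G$ and $W$,*
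$$\mathcal A(\pi)\le CN\Big(\ln^2T+\frac{\sqrt T\,\ln^{3/2}T}{\ln N}\Big).$$

*Proof.* **Step 1: The policy.** Ship nothing for $m_1=\lceil2\kappa\ln T\rceil$ periods. This costs at most $CN\ln T$, so we may assume $m_1<T$. Let epoch $j$ consist of the $\ell_j$ periods in $(m_j,m_{j+1}]$, where $m_{j+1}=\min(2m_j,T)$.

A rule for an epoch now starts empty but may use its store's entire demand history. Let $f_j(x)$ be the least $0$-cost in epoch $j$ with expected sales at most $x$. Define
$$F_j(x)=\min\Big\{\sum_{k\ge j}f_k(x_k):x_k\ge0,\ \sum_{k\ge j}x_k\le x\Big\},$$
with $F_j=0$ after the last epoch. As in Lemma 1(i), every policy costs at least $F_1(W)$.

At time $m_j$, fit $\hat G$ to the test stores, which now need no stock. Hats denote quantities computed under this fit. Starting with $W_1=W$, choose
$$x_j\in\arg\min\{\hat f_j(x)+\hat F_{j+1}(W_j-x):0\le x\le\min(W_j,N\overline Dm_j)\}.$$
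Run a plan attaining $\hat f_j(x_j)$ at the other stores, and set $W_{j+1}=W_j-x_j$. Treat inherited inventory and warehouse depletion as in Algorithm 1.

Put $H_j=\min\{T,H(m_j)\}$, so that $H_j\ge m_{j+1}$. Let $\eta_j=\|P_G^{H_j}-P_{\hat G}^{H_j}\|_1$. Lemma 4 gives $\mathbb E\eta_j\le2T^{-2}$. The argument of Section 4.2.3 bounds the policy's cost by $\mathbb E\sum_jf_j(x_j)+CN\ln T$. Moreover,
$$\sum_jf_j(x_j)-F_1(W)=\sum_j\big[f_j(x_j)+F_{j+1}(W_{j+1})-F_j(W_j)\big]. \tag{15}$$
By the choice of $x_j$, bracket $j$ is at most $CNT\eta_j$ plus the oscillation of $F_{j+1}-\hat F_{j+1}$ on an interval of length at most $N\overline Dm_j$. If $H_j=T$, that oscillation is also at most $CNT\eta_j$. Suppose from now on that $H_j<T$.

**Step 2: Future sales.** Put $n=\lfloor H_j/2\rfloor$ and $d=C'\sqrt{\ln T/n}$, with $C'$ a large constant. Let $s_k(\lambda)$ be the expected sales of a plan that minimizes the $\lambda$-cost in epoch $k$. We claim that, for $k>j$ and $\lambda\ge0$,
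$$s_k(\lambda+4d)\le\hat s_k(\lambda)+CN\ell_k(\eta_j+T^{-2})/d, \tag{16}$$
and likewise with the hats exchanged. We may assume $\lambda+4d\le B$, since otherwise the left side is zero.

If epoch $k$ ends by $H_j$, its least $\lambda$-costs under $G$ and $\hat G$ differ by at most $CN\ell_k\eta_j$. They are concave in $\lambda$, with supergradients $s_k$ and $\hat s_k$. Comparing their secants on $[\lambda,\lambda+4d]$ proves (16).

Otherwise, epoch $k$ starts after period $n$. Define
$$\iota_i(q)=\max\{-1,\ h_i+b_i-c_i-h_i/q\},\qquad \iota_i(0)=-1.$$
This function is nondecreasing and $C$-Lipschitz. The increment (1) is at least $q_y(\lambda-\iota_i(q_y))$, with equality if $\iota_i(q_y)>-1$.

Let $\tilde q_y$ be the empirical value of $q_y$ in the store's first $n$ periods. By Hoeffding's inequality, $|\iota_i(\tilde q_y)-\iota_i(q_y)|\le d$ for all $y$, except with probability $T^{-2}$. Let $\tilde y_i$ count the units $y\in\{1,\dots,\overline D\}$ with $\iota_i(\tilde q_y)>\lambda+2d$. Put $\sigma=\sum_i\mathbb E\min(\tilde y_i,D_{i,n+1})$.

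Replacing each level by its minimum with $\tilde y_i$, or by its maximum with $\tilde y_i$, preserves the inventory constraints. It also preserves information, because demand is observed.

At price $\lambda+4d$, taking the minimum saves at least $d$ per unit of expected sales removed, outside the exceptional event. Optimality therefore implies
$$s_k(\lambda+4d)\le\ell_k\sigma+CN\ell_kT^{-2}/d.$$
At price $\lambda$, taking the maximum saves at least $d$ per unit of expected sales added. Under $\hat G$, this implies
$$\hat s_k(\lambda)\ge\ell_k\hat\sigma-CN\ell_kT^{-2}/d.$$
Since $n+1\le H_j$, we have $|\sigma-\hat\sigma|\le CN\eta_j$. This proves (16). The argument is symmetric in $G$ and $\hat G$.

**Step 3: The value of remaining stock.** Let $s=\sum_{k>j}s_k$. Since $d\ge T^{-1/2}$, summing (16) gives
$$s(\lambda+4d)\le\hat s(\lambda)+e,\qquad e=CNT^{3/2}(\eta_j+T^{-2}).$$
The price $p(x)=\inf\{\lambda\ge0:s(\lambda)\le x\}$ lies in $[0,B]$. By duality, it equals $-F_{j+1}'(x)$ almost everywhere. We have $p(x+e)\le\hat p(x)+4d$, and likewise with the hats exchanged. Integration bounds the oscillation in Step 1 by $4dN\overline Dm_j+Be$.

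The expectation of bracket $j$ in (15) is consequently at most
$$CN\ln T\sqrt{m_j/\min(m_j,\ln N)}.$$
Epochs with $m_j\le\ln N$ contribute $O(N\ln^2T)$. The other epochs with $H_j<T$ have $m_j<\kappa T\ln T/\ln N$. Their contributions form a geometric sum of order $N\sqrt T\ln^{3/2}T/\ln N$. $\square$

### 5.2. Guarantees for Each Population and the Role of the Warehouse

We return to censored demand. Let $\mathcal R_\ell^*$ be the least regret for the same population and costs with horizon $\ell$ and stock $\lceil\ell W/T\rceil$.

**Theorem 3.** *(a) Under the conditions of Theorem 1(a),*
$$\mathcal R(\pi^{\rm TSE})\le C\ln T\,\Big(N+\max_{\ell\le T}\mathcal R_\ell^*\Big).$$
*If $W\ge NT\overline D$, the maximum can be replaced by $\mathcal R^*$.*

*(b) Let $T$ be sufficiently large and $T^2\le N\le\exp(T^{1/8})$. Take $J=\{6,\dots,12\}$, $h_i=1$, $b_i=4$, and $c_i=0$. There are a stock level and two populations, each with $\mathcal R^*\le CN$, such that every policy has regret $\Omega(N\sqrt T/\ln^4N)$ on at least one of them. This holds even for policies that observe demand.*

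Part (b) also shows that polynomially many stores cannot reach the polylogarithmic limit of Theorem 2.

*Proof.* (a) Use (7), $V^*\ge T\phi^*$, and (6) for each epoch length. Rounding the stock changes the relaxed values by at most $B$, and there are $O(\ln T)$ epochs. With ample stock, $\rho_\ell=R_\ell(0)$, which is nondecreasing in $\ell$.

(b) Set
$$k=\lceil\log_4(8N)\rceil,\qquad d=40\sqrt{\ln T/T},\qquad \alpha=\frac1{8\sqrt k},\qquad m=\Big\lfloor\frac1{64d^2k^3}\Big\rfloor.$$
Let $Y+k\sim\mathrm{Bin}(2k,1/2)$. With probability $\alpha$, a store is *marked* and has law $\theta(-d/2,1/2,-d/2,0)$. Otherwise, it has law $\theta(-dY^2,-1/2,-dY^2,0)$. We condition $Y$ to be even in $G_1$ and odd in $G_2$. These parameters are admissible for large $T$.

Since $\mathbb E[(-1)^YY^{2j}]=0$ for $j<k$, Lemma 5 applies with $X=-dY^2$. The first $m$ demands of all stores have TV distance at most $1/4$ between the populations. Mean sales $\sigma_0$ at level 10 are the same in both, because the first moments agree. Set
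$$W=\big\lceil NT\big(\sigma_0+\alpha(1-d/2)/4\big)\big\rceil.$$

Define prices by $(5-\lambda_w)(1+\vartheta_w)=4$, with $\vartheta_1=0$ and $\vartheta_2=-3d/4$. At price $\lambda_w$, the increments (1) are negative through unit 10 and positive from unit 12 onward. The increment of unit 11 is $(\vartheta_w-g)/(1+\vartheta_w)$. Consider the following plans, which use only sales.

- In $G_2$, level 11 is optimal exactly at marked stores. Follow $\hat v$. By (11), this makes $O(1)$ expected errors per store.
- In $G_1$, level 10 is optimal everywhere, and level 11 is also optimal when $g=0$. Use level 10 for $\lfloor T/2\rfloor$ periods. Then move each store with $\hat u>-d/4$ permanently to level 11, with probability $p$.

In the second plan, (11) shows that stores with $g=0$ are identified with error probability $O(1/T)$. Their population share is at least $(1-\alpha)/\sqrt k>2\alpha$. We can therefore choose $p$ so that expected sales are $W+O(N)$.

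Both plans thus have $\lambda_w$-cost $T\phi(\lambda_w)+O(N)$ and expected sales $W+O(N)$. By Lemma 2 and (2),
$$T\phi(\lambda_w)-\lambda_wW\le V^*\le\inf_\pi V^\pi\le T\phi(\lambda_w)-\lambda_wW+CN. \tag{17}$$
In particular, $\mathcal R^*\le CN$ in both populations.

Now take any policy. At a marked store, a level of at least 11 has excess $\lambda_1$-cost at least $d/2$. A level of at most 10 has excess $\lambda_2$-cost at least $d/4$. In each of the first $m$ periods, the conditional probability of the first event under $G_1$ plus that of the second under $G_2$ is at least $3/4$. By (2) and (17), the two regrets sum to at least
$$\tfrac3{16}N\alpha md-CN.$$
The quantity $\alpha md$ is of order $\sqrt{T/\ln T}\,k^{-7/2}$. It tends to infinity in the stated range and is $\Omega(\sqrt T/\ln^4N)$. $\square$

### 5.3. Fixed Demand Laws

**Proposition 1.** *Replace the independent draws in Assumption 1 by an arbitrary list of $N$ laws on $J$, assigned to the stores by a uniformly random permutation. Under the other conditions of Theorem 1(a), TSE's expected cost exceeds that of any policy, even one that knows the list, by at most the bound in that theorem.*

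When the stores have identical costs, TSE can begin by relabeling them at random. The comparison then holds for every fixed assignment, against every policy that is invariant under relabeling.

*Proof.* Let $G$ be the empirical distribution of the list. We first check that (8) still holds. Sampling the test stores without replacement does not increase the variance in Lemma 4. Given their laws and demands, every other store's law has a distribution within TV distance $M/N$ of $G$. This changes total expected cost and sales by at most $CMT$. The epoch sales of two such stores have covariance at most $C\ell^2/N$. The rest of the proof of (8) is unchanged.

It remains to show that every policy costs at least $U_T-CN$. Let $P$ be the law of the demand array under the random assignment, and let $Q$ be its law under independent draws from $G$. We use an elementary comparison; Han and Niles-Weed (2024) give sharper results on permutation mixtures.

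Put $p=P_G^T$, and let $\hat p$ be the empirical distribution of the $N$ count vectors. Given $\hat p$, the array is uniform under both $P$ and $Q$. The method of types (Cover and Thomas 2006, Section 11.1) gives
$$Q(\hat p)\ge(N+1)^{-S_T}e^{-N\,\mathrm{KL}(\hat p\|p)}.$$
Under $P$, each $\hat p(x)$ has mean $p(x)$ and variance at most $p(x)/N$. Bounding KL by the chi-square divergence yields
$$\mathrm{KL}(P\|Q)\le\mathbb E_P[-\ln Q(\hat p)]\le S_T(1+\ln(N+1))\le CN/T^3.$$

Fix a policy, with its levels capped at $\overline D$. Let $\delta_{i,t}$ be the TV distance between the conditional laws of store $i$'s next sales under $P$ and $Q$, given the observed history and current levels. Under $Q$, these sales are conditionally independent across stores, and each conditional law depends only on that store's history and level. Data processing, the chain rule, and Pinsker's inequality give
$$\sum_{i,t}\mathbb E_P\delta_{i,t}\le\sqrt{NT\,\mathrm{KL}(P\|Q)}\le CN/T.$$

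For $\lambda\le B$, consider each store's Bellman value function under $Q$ with the observable loss (5). Its absolute value is at most $CT$. Under $P$, the Bellman inequality in period $t$ therefore holds with error at most $CT\delta_{i,t}$. The term $b_iD_{i,t}$ omitted from (5) has the same mean under both laws.

Summing over stores and periods shows that the policy's $\lambda$-cost is at least $L_T(\lambda)-CN$. Equations (2) and (3) complete the proof. $\square$

## 6. Conclusion

For bounded discrete demand, a very large chain can match the Bayes-optimal OWMS policy without knowing the prior, at an extra cost per store of $T^{1/4}$ up to logarithms. This cost is necessary because decisions about overstocking fall due before the chain can learn whether the resulting information will be useful. When demand is observed, the limiting cost is polylogarithmic. Scarce warehouse stock creates a second obstacle, since today's allocation depends on features of the population that emerge only later.

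Several questions remain. Our bounds differ by a factor $(\ln T)^{1/4}$ in the many-store limit, and by at most $\sqrt{\ln T}$ wherever both apply. We have not optimized the dependence on the support size or the required number of stores, and we have not studied running time or numerical performance. Our results do not address the logarithmic-regret conjecture of Bekci et al. (2023) for continuous demand. For practice, the lower bounds show that polynomial worst-case gains from polynomially many stores require assumptions on the population.

## References

Adusumilli K, Gu J, Tao J (2026) Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.

Audibert JY, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. *Proc. Conf. Learning Theory*.

Bastani H, Simchi-Levi D, Zhu R (2022) Meta dynamic pricing: Transfer learning across experiments. *Management Sci.* 68(3).

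Bekci RY, Gümüş M, Miao S (2023) Inventory control and learning for one-warehouse multistore system with censored demand. *Oper. Res.* 71(6):2092–2110.

Bekci RY, Jasin S, Uichanco J (2026) Borrowing strength across stores: Transfer learning for choice-based revenue management. arXiv:2610.28708.

Besbes O, Muharremoglu A (2013) On implications of demand censoring in the newsvendor problem. *Management Sci.* 59(6):1407–1424.

Bogdanov A, Mande NS, Thaler J, Williamson C (2019) Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326.

Chen L (2010) Bounds and heuristics for optimal Bayesian inventory control with unobserved lost sales. *Oper. Res.* 58(2):396–413.

Cover TM, Thomas JA (2006) *Elements of Information Theory*, 2nd ed. (Wiley).

Derriennic MM (1985) On multivariate approximation by Bernstein-type polynomials. *J. Approx. Theory* 45(2).

Fisher M, Rajaram K (2000) Accurate retail testing of fashion merchandise: Methodology and application. *Marketing Sci.* 19(3).

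Gupta V, Kallus N (2022) Data pooling in stochastic optimization. *Management Sci.* 68(3).

Han Y, Fan X, Zhang J, Zhou Z (2026) Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397.

Han Y, Niles-Weed J (2024) Approximate independence of permutation mixtures. Preprint.

Hannan JF, Robbins H (1955) Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* 26(1).

Huh WT, Rusmevichientong P (2009) A nonparametric asymptotic analysis of inventory planning with censored demand. *Math. Oper. Res.* 34(1):103–123.

Kwon J, Efroni Y, Caramanis C, Mannor S (2022) Tractable optimality in episodic latent MABs. *Adv. Neural Inform. Processing Systems* 35.

Lugosi G, Markakis MG, Neu G (2017) On the hardness of inventory management with censored demand data. arXiv:1710.05739.

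Marklund J, Rosling K (2012) Lower bounds and heuristics for supply chain stock allocation. *Oper. Res.* 60(1):92–105.

Miao S, Jasin S, Chao X (2022) Asymptotically optimal Lagrangian policies for multi-warehouse, multi-store systems with lost sales. *Oper. Res.* 70(1):141–159.

Miao S, Wang Y, Zhao R (2023) Dynamic learning policy for multi-warehouse multi-store systems with censored demands. SSRN 4617620.

Nambiar M, Simchi-Levi D, Wang H (2021) Dynamic inventory allocation with demand learning for seasonal goods. *Production Oper. Management* 30(3):750–765.

Orlitsky A, Suresh AT, Wu Y (2016) Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* 113(47).

Polyanskiy Y, Wu Y (2021) Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Robbins H (1956) An empirical Bayes approach to statistics. *Proc. Third Berkeley Sympos. Math. Statist. Probab.*, vol. 1.

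Scarf H (1959) Bayes solutions of the statistical inventory problem. *Ann. Math. Statist.* 30(2):490–508.

Tian K, Kong W, Valiant G (2017) Learning populations of parameters. *Adv. Neural Inform. Processing Systems* 30.

Vinayak RK, Kong W, Valiant G, Kakade SM (2019) Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.
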